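\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{conclusion}{Conclusion}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Sharp aspiration and strong imitation let cooperation invade\\ regular trees and random regular graphs of large degree when $b/c>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Under weak selection, imitation supports cooperation on a regular graph of degree $k$ only if the benefit-to-cost ratio is of order $k$. Kroumi found the same order for a mixed rule, in which dissatisfied individuals imitate successful neighbors, when both strategies share one aspired level. We prove that this dependence on the degree disappears when the aspiration test is sharp and imitation is strong. Fitness is $e^{w\Pi}$ for an average payoff $\Pi$, and everyone has the same aspired level $\alpha$, which exceeds the punishment $P$. For large $k$ and $w$, cooperation invades the $k$-regular tree if $H(\alpha)>P+(\log k)/w$ and dies out under the opposite inequality. Here $H$ is explicit, and the inequalities must hold with a fixed but arbitrarily small margin. A suitable $\alpha$ and $w$ exist when $R+S>2P$, whatever the temptation. In the additive Prisoner's Dilemma this reads $b/c>2$, and the constant $2$ is sharp in this regime. Without the aspiration test, cooperation dies out in every fixed Prisoner's Dilemma once $k$ and $w$ are large. In the invasion regime, one cooperator on a random regular graph has a probability bounded away from zero of founding a positive fraction of cooperators that persists for a time exponential in the population size.

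\medskip
\noindent\textbf{Keywords and phrases}: Evolutionary game dynamics; Aspiration; Imitation; Strong selection; Metastability; Random regular graphs

\noindent\textbf{Mathematics Subject Classification (2020)}: Primary 91A22; Secondary 60K35, 92D25

\section{Introduction}

A population structure can protect cooperators by letting them meet each other more often than they meet defectors (Nowak and May \cite{NM}). For death-birth updating on a large regular graph of degree $k$, weak selection favors cooperation if $b/c>k$ (Ohtsuki \textit{et al.} \cite{OHLN}). This rule was proved for finite regular graphs by Chen \cite{Chen} and for lattices of dimension at least three by Cox \textit{et al.} \cite{CDP}. Allen \textit{et al.} \cite{Allen} found its counterpart on arbitrary graphs. According to the rule, a fixed game cannot support cooperation among individuals who all have many neighbors.

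Much less is known beyond weak selection; see the review of Wang \textit{et al.} \cite{WLS}. Evilsizor and Lanchier \cite{EL} proved that cooperators can win in one dimension. Small ratios $b/c$ also suffice on specially built irregular or weighted networks (Svoboda and Chatterjee \cite{SC}, Chowdhury \cite{Cho}). In those constructions the protection of cooperators is designed into the network.

A second line of work lets individuals compare their payoff with an aspired level. If dissatisfied individuals simply switch strategy, the graph does not affect the weak-selection criterion (Du \textit{et al.} \cite{DWW}, Zhou \textit{et al.} \cite{ZWDW}). If they imitate a neighbor, simulations show that suitable aspired levels help cooperation (Chen and Wang \cite{CW}, Liu \textit{et al.} \cite{Liu}). Kroumi \cite{Kr} studied a rule with two rounds: an individual first tests its satisfaction and then, if it revises, copies a neighbor chosen in proportion to fitness. By pair approximation under weak selection, Kroumi obtained the condition $\Delta\alpha+2b/k>3c$, where $\Delta\alpha$ is the amount by which defectors aspire higher than cooperators. At large connectivity, cooperation therefore needs a bias $\Delta\alpha>0$. A common aspired level cancels from the condition and leaves $b/c>3k/2$.

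We ask whether the two rounds can overcome large connectivity with no such bias. They can, outside weak selection. We take exponential fitness and give each round its own intensity. For large degree and large imitation intensity, we locate the boundary between invasion and extinction on the regular tree under a sharp aspiration test. The best threshold is $b/c=2$, independent of $k$. We also show that both rounds are needed: cooperation dies out if the aspiration test is too soft, or if the imitation intensity is large but stays below an explicit multiple of $\log k$. Invasion on the tree then yields exponentially long persistence on random regular graphs. To our knowledge, no invasion threshold independent of the degree was previously known for this rule.

The mechanism is a star made of a satisfied cooperator and of dissatisfied neighbors who keep copying it. Stars were observed as the surviving clusters in simulations of imitation on random regular graphs by Segovia-Martin \cite{SM}. Three ideas in our proofs come from the theory of the contact process. These are stars as long-lived reservoirs (Pemantle \cite{Pem}), the comparison with a process in which a vertex waits for its descendants before it recovers (Bhamidi \textit{et al.} \cite{BNNS}), and the passage from trees to random regular graphs through small sets (Mourrat and Valesin \cite{MV}). Our process, unlike the contact process, is not monotone, because cooperators enrich the defectors around them. Much of the work goes into controlling this effect.

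Section 2 defines the model and Section 3 states the theorems, which we call conclusions. Section 4 treats the additive Prisoner's Dilemma, and Section 5 discusses the scope of the results. The proofs are in Appendices A to D.

\section{Model}

Each vertex of a $k$-regular graph holds a cooperator ($C$) or a defector ($D$). Neighbors play the Prisoner's Dilemma
\[
\bordermatrix{&C&D\cr C&R&S\cr D&T&P\cr},\qquad T>R>P>S.
\]
If a fraction $u$ of the neighbors of $x$ cooperate, its average payoff is
\[
\Pi_x=\pi(u):=S+(R-S)u\quad\text{if $x$ cooperates},\qquad
\Pi_x=P+(T-P)u\quad\text{if $x$ defects}.
\]
All individuals have the same aspired level $\alpha$. We assume $\alpha>P$, so that mutual defection is unsatisfactory.

Each individual is activated at rate one. When $x$ is activated, it revises with probability
\[
r(\Pi_x)=\frac{1}{1+e^{\delta(\Pi_x-\alpha)}},\qquad \delta\in[0,\infty].
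\]
If it revises, it copies a neighbor $y$ chosen with probability proportional to the fitness $e^{w\Pi_y}$.

For $\delta=\infty$, the function $r$ equals $1$ below $\alpha$, $1/2$ at $\alpha$, and $0$ above $\alpha$. Satisfied individuals then never revise, as in \cite{Liu}. For $\delta=0$, the process is death-birth updating at half speed. For $\delta=w\to0$, it agrees to first order with the rule of \cite{Kr} with a common aspired level. The linear fitness $1+\delta\Pi$ used there can become negative under strong selection, and the exponential form is the usual substitute (Traulsen \textit{et al.} \cite{TSN}).

Let $\eta_t$ be the set of cooperators at time $t$. On the infinite $k$-regular tree, we say that cooperation \emph{invades} if $\PP(\eta_t\ne\emptyset\text{ for all }t)>0$ when $\eta_0$ is a single vertex. We say that it \emph{dies out} if this probability is zero for every finite $\eta_0$.

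\section{Invasion of cooperation}

\subsection{Two time scales}

We first explain informally where the criterion comes from. Put $h=P+(\log k)/w$. Consider a cooperator $x$ with a fraction $u$ of cooperating neighbors, in a population that otherwise defects. Each of these neighbors chooses between $x$ and $k-1$ defectors of payoff close to $P$. Its odds of copying $x$ are about $e^{w(\pi(u)-h)}$. So the star around $x$ tends to shrink when $\pi(u)<h$ and to grow when $\pi(u)>h$.

Building a full star therefore takes a time of about $e^{kwI(h)}$. A full star breaks when it shrinks until it stops growing back or until its center is dissatisfied. This takes a time of about $e^{kwJ(h)}$. The exponents are
\begin{equation}\label{IJ}
I(h)=\int_0^1\big(h-\pi(u)\big)_+\,du,\qquad
J(h)=\int_0^1\big(\pi(u)-h\big)_+\mathbf 1_{\{\pi(u)\ge\alpha\}}\,du .
\end{equation}
Stars should multiply exactly when $J(h)>I(h)$.

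For $h\in[S,R]$ we have $2(R-S)I(h)=(h-S)^2$. We also have $2(R-S)J(h)=(R-h)^2-(\alpha-h)_+^2$ if $\alpha\le R$, and $J(h)=0$ otherwise. The function $J-I$ is continuous and strictly decreasing on $[S,R]$, and its zero is
\begin{equation}\label{H}
H(\alpha)=\begin{cases}
(R+S)/2 & \text{if }\alpha\le (R+S)/2,\\[2pt]
S-(R-\alpha)+\sqrt{2(R-S)(R-\alpha)} & \text{if }(R+S)/2\le\alpha\le R,\\[2pt]
S & \text{if }\alpha\ge R.
\end{cases}
\end{equation}
In particular, $H(\alpha)\le(R+S)/2$.

\subsection{First test: survival on the tree}

\begin{conclusion}[Main theorem]\label{main}
Fix $T>R>P>S$, $\alpha>P$ and $\vartheta>0$. There are positive constants $k_0,w_0,\delta_0,\delta_1$ such that the following holds on the $k$-regular tree for all $k\ge k_0$ and $w\ge w_0$.
\begin{enumerate}
\item[(i)] If $H(\alpha)\ge P+\frac{\log k}{w}+\vartheta$ and $\delta_1kw\le\delta\le\infty$, then cooperation invades. If $\eta_0$ consists of one vertex and all its neighbors, the survival probability is at least $1/2$.
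\item[(ii)] If $H(\alpha)\le P+\frac{\log k}{w}-\vartheta$, then cooperation dies out for every $\delta\in[0,\infty]$.
\item[(iii)] If $\delta\le\delta_0kw$, then cooperation dies out.
\end{enumerate}
\end{conclusion}

Parts (ii) and (iii) are proved in Appendix B, and part (i) in Appendix C. Part (iii) includes death-birth updating. For large $k$ it also includes the case $\delta=w$ of a single intensity.

When $w$ is much larger than $\log k$, the criterion becomes $H(\alpha)>P$, that is, $J(P)>I(P)$. The formulas above then give the following consequence.

\begin{conclusion}\label{circle}
Fix the game and $\alpha>P$. Let $\delta=\infty$ and $w/\log k\to\infty$ as $k\to\infty$. If
\begin{equation}\label{eqcircle}
(R-P)^2>(P-S)^2+(\alpha-P)^2,
\end{equation}
then cooperation invades the tree for all large $k$. Under the opposite strict inequality, it dies out for all large $k$.

Some $\alpha>P$ satisfies \eqref{eqcircle} if and only if $R+S>2P$. If $R+S<2P$, then for each $\alpha>P$ cooperation dies out for all $\delta$ and all large $k$ and $w$.
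\end{conclusion}

If fitness is $\exp(w'\times\text{total payoff})$, then $w=kw'$. With this convention, Conclusion \ref{circle} applies to every fixed intensity $w'>0$.

\subsection{Second test: persistence in a finite population}

\begin{conclusion}\label{finite}
Fix the game, $\alpha$, $k$, $w$ and $\delta$ as in Conclusion \ref{main}, and let $G_N$ be a uniformly random $k$-regular graph on $N$ vertices.

In case (i), there are $\rho,\gamma>0$ such that, with probability tending to one, $G_N$ has the following property. Starting from a single cooperator at any vertex,
\[
\PP\Big(|\eta_t|\ge\gamma N\ \text{ for all }t\in[\gamma^{-1}\log N,\ e^{\gamma N}]\Big)\ge\rho .
\]

In cases (ii) and (iii), a single cooperator at a uniformly chosen vertex of $G_N$ satisfies
\[
\lim_{t\to\infty}\limsup_{N\to\infty}\PP(\eta_t\neq\emptyset)=0.
\]
\end{conclusion}

The proof is in Appendix D.

\section{Example: the additive Prisoner's Dilemma}

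Let $R=b-c$, $S=-c$, $T=b$ and $P=0$, with $b>c>0$. Condition \eqref{eqcircle} becomes
\[
0<\alpha<\sqrt{b(b-2c)} .
\]
For $\alpha\le b/2-c$, Eq.~\eqref{H} gives $H(\alpha)=b/2-c$. Conclusion \ref{main} therefore has the following special case.

\begin{conclusion}
Let $b/c>2$, $0<\alpha\le b/2-c$, $\delta=\infty$ and $0<\xi<1$. Put
\[
w^*=\frac{2\log k}{b-2c}.
\]
There is $w_0$ such that, for all large $k$, cooperation invades the $k$-regular tree if $w\ge(1+\xi)w^*$ and dies out if $w_0\le w\le(1-\xi)w^*$.

If $b/c<2$, then for each $\alpha>0$ cooperation dies out for all $\delta$ and all large $k$ and $w$.
\end{conclusion}

For instance, take $b=3c$ and $\alpha=c/2$. The weak-selection condition $b/c>3k/2$ fails for every $k\ge2$. Yet cooperation invades at every large degree when $\delta=\infty$ and $wc\ge3\log k$. At the same imitation intensity, it dies out if the aspiration test is removed.

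\section{Discussion}

The two rounds do different jobs. Imitation keeps the neighbors of a rich cooperator cooperating, although they earn less than the defectors around them. Aspiration stops the rich cooperator from copying a neighbor who has defected by chance. A star then breaks only if a positive fraction of its $k$ leaves defect together, so its lifetime is exponential in $kw$. The time needed to build a star is also exponential in $kw$. The degree cancels when the two are compared. The temptation does not appear, because almost all defectors near a star have few cooperating neighbors.

This changes two lessons of the weak-selection analysis in \cite{Kr}. A common aspired level can decide the outcome, and no difference between the aspirations of the two strategies is needed. Moreover, at the price of stronger intensities, a larger connectivity does not require a larger benefit.

Our results concern invasion and persistence, not fixation. Stars multiply on a time scale exponential in $kw$, and our bounds on $\rho$ and $\gamma$ in Conclusion \ref{finite} are very small. We do not determine the long-run cooperation level. We also do not treat small degrees, intensities $w<w_0$, the range $\delta_0kw<\delta<\delta_1kw$ on the invasion side, or graphs with many short cycles.

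\section{Appendix A: Comparison with a reversible process}

\subsection{Conventions}

Subtract $P$ from all payoffs and from $\alpha$. Thus $P=0$ and $\alpha>0$. Put $s=-S>0$ and $L=kw$, and extend $\pi$ linearly beyond $u=1$. Decrease $\vartheta$ if necessary so that $\bar h:=\max\{0,H(\alpha)+\vartheta\}<R$.

Throughout, $h\in[0,\bar h]$ is a number with $e^{wh}\le k$. Write $I=I(h)$ and $J=J(h)$. Define $u_h$ by $\pi(u_h)=h$, and put $n_*=\lfloor u_hk\rfloor$. Note that $I\ge I(0)>0$.

The letter $K$ denotes constants that depend only on the game, $\alpha$ and $\vartheta$. The numbers $\varepsilon,\sigma>0$ are small and fixed, and $k$ and $w$ are large in terms of them. The symbol $o(\cdot)$ refers to $k,w\to\infty$, uniformly in $h$. Factors $e^{O(k)}$, $e^{O(w)}$ and powers of $L$ are all $e^{o(L)}$.

Every vertex has a Poisson clock of rate one. Each ring carries two independent uniform marks $U,U'\in[0,1]$. At a ring, $x$ revises if $U'<r(\Pi_x)$. It then cooperates if and only if $U<F_x$, where $F_x$ is the share of cooperators in the total fitness of its neighbors. A ring is \emph{firm} if $U'<1/2$. A vertex with payoff at most $\alpha$ revises at every firm ring. All growth processes below are dominated by Yule processes, so none explodes.

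Orient the tree so that every vertex has $k-1$ children, and set
\[
p(u)=\frac{e^{w\pi(u)}}{e^{w\pi(u)}+k-1}.
\]
Let $z$ be a vertex with parent $x$ and with no cooperator strictly below $z$. Then $\Pi_z\le T/k<\alpha$. The children of $z$ have fitness at least $1$, with equality if $z$ defects. Hence
\begin{equation}\label{leaf}
\begin{aligned}
F_z&\le p(u) &&\text{if $x$ has at most $uk$ cooperating neighbors},\\
F_z&\ge p(u) &&\text{if $z$ defects, and $x$ cooperates and has at least $uk$ cooperating neighbors}.
\end{aligned}
\end{equation}
Note also that $p(u)\le1/k$ when $\pi(u)\le0$.

\subsection{The hull process}

The \emph{hull process} with root $v$ and \emph{slack} $\sigma$ is a finite subtree $B_t$, made of $v$ and some of its descendants. It starts from the \emph{trivial} state $\{v\}$. Put $p_n=p(n/k+\sigma)$. Let $z$ be a child of $x\in B$, and let $n$ be the number of other children of $x$ in $B$.
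\begin{itemize}
\item If $z\notin B$, it joins $B$ at a ring with $U<p_n$.
\item If $z$ is a leaf of $B$, it leaves $B$ at a firm ring with $U\ge p_n$.
\end{itemize}
Only clocks strictly below $v$ are used. Sometimes we follow only the subtrees of some children of $v$, called \emph{open}. The other subtrees are then replaced by dummy copies with independent clocks, so the law of $B_t$ is unchanged.

In the \emph{capped} hull process $\hat B_t$, a move that would give a vertex more than $n_*$ children is suppressed. Each suppression is called an \emph{alarm}.

\begin{lemma}\label{dom}
Suppose that at most $\sigma k-1$ neighbors of $v$ are not open children. Let $A_t$ be the smallest subtree containing $v$ and all cooperators in the open subtrees. Once $A_t\subset B_t$ holds, it holds forever. Once $A_t\subset\hat B_t$ holds, it holds until the next alarm. This is true whatever $v$ and its other neighbors do.
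\end{lemma}

\begin{proof}
Consider a ring at $z$ with parent $x$. If $x\notin B$, then $z$ and all its neighbors defect, and nothing changes. If $x\in B$, then $x$ has at most $n+\sigma k$ cooperating neighbors. If moreover $z\notin B$ or $z$ is a leaf of $B$, then $F_z\le p_n$ by \eqref{leaf}. So a vertex outside $B$ becomes a cooperator only if it joins $B$, and a vertex that leaves $B$ is a defector after the ring. A change of strategy at a vertex that stays in $B$ preserves the inclusion.
\end{proof}

Let $n_x$ be the number of children of $x$ in $B$. Both hull processes are reversible for the measure
\[
\mu(B)=\prod_{x\in B}\omega(n_x),\qquad \omega(n)=\prod_{i<n}\frac{2e^{w\pi(i/k+\sigma)}}{k-1}.
\]
Since $\mu(\{v\})=1$, both satisfy
\begin{equation}\label{rev}
\PP(B_t=B)=\mu(B)\,\PP_B(B_t=\{v\})\le\mu(B).
\end{equation}
Put $W(n)=\binom{k-1}{n}\omega(n)$. We claim that
\begin{equation}\label{W}
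W(n)\le e^{-swn/3}\quad(1\le n\le n_*),\qquad W(n_*)\le e^{-(I-K\sigma)L}.
\end{equation}
Define $\kappa$ by $\pi(\kappa)=-s/2$. For $n\le\kappa k$ we have $W(n)\le(2e^{w(-s/2+K\sigma)})^n$. For $\kappa k<n\le n_*$, the inequality $k-1\ge e^{wh}/2$ gives
\[
W(n)\le 8^k\exp\Big\{-L\int_0^{n/k}(h-\pi(u))\,du+K\sigma wn\Big\}.
\]
The integral is at least $sn/(2k)$, and it is $I-o(1)$ when $n=n_*$. As $8^k\le8^{n/\kappa}$, this proves \eqref{W}.

Let $G(y)=\sum_B\mu(B)y^{|B|-1}$, where the sum is over the states of the capped process. Its restrictions to trees of height at most $d$ satisfy $G_0=1$ and
\begin{equation}\label{rec}
G_{d+1}(y)=1+\sum_{n=1}^{n_*}W(n)\big(yG_d(y)\big)^n.
\end{equation}
By \eqref{W} and induction on $d$,
\begin{equation}\label{G}
G(y)=1+o(1)\le2\qquad\text{for }1\le y\le e^{sw/6}.
\end{equation}

\begin{lemma}\label{capped}
The capped process satisfies the following, uniformly in $t$.
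\begin{enumerate}
\item[(a)] $\PP(\hat B_t\ne\{v\})=o(1)$. The probability that $|\hat B|>\varepsilon k$ at some time in $[t,t+1]$ is at most $e^{-s\varepsilon L/7}$.
\item[(b)] For $m\ge0$, the expected number of alarms in $[t,t+1]$ at which $|\hat B|\ge n_*+1+m$ is at most $e^{-(I-K\sigma)L-swm/7}$. The case $m=0$ counts all alarms.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{rev} and \eqref{G}. They also give $\PP(|\hat B_t|\ge j)\le2e^{-sw(j-1)/6}$. A tree of size $j=\lfloor\varepsilon k\rfloor$ grows at rate at most $k^2$. This proves (a).

Each vertex with $n_*$ children produces alarms at rate at most $k$. Cut $B$ at such a vertex into a tree $B'$, in which that vertex is a leaf, and the $n_*$ subtrees of its children. Take $y=e^{sw/7}$ and use $|B'|\le2^{|B'|-1}$. We get
\[
\sum_B\mu(B)\,\#\{x:n_x=n_*\}\,y^{|B|-1-n_*}\le G(2y)\,W(n_*)\,G(y)^{n_*}\le2^{k+1}W(n_*).
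\]
Now (b) follows from \eqref{rev} and \eqref{W}.
\end{proof}

\begin{lemma}\label{wait}
At a stopping time, start at most $2k$ capped hull processes of slack $\sigma$ on disjoint sets of clocks, and count time from there. Suppose that, at each integer time when all are trivial and none has had an alarm, a certain goal is reached within the next unit of time with conditional probability at least $\rho$. Then the goal is reached by time $t$, except with probability at most
\[
\frac{4^k}{\rho t}+t\,e^{-(I-K\sigma)L}\qquad(t\ge1).
\]
\end{lemma}

\begin{proof}
By \eqref{G}, the state in which all the processes are trivial has stationary probability at least $4^{-k}$. By Kac's formula, its mean return time along the integers is at most $4^k$. Make an attempt at each visit, and count an attempt after an alarm as successful. The expected number of attempts up to the first success is at most $1/\rho$. By Wald's identity, that attempt is completed in mean time at most $4^k/\rho$. Apply Markov's inequality, and bound the probability of an alarm by Lemma \ref{capped}(b).
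\end{proof}

The measure $\mu$ can give a huge weight to full stars. The next lemma shows that they contribute little before they have had time to form.

\begin{lemma}\label{moment}
Fix $\gamma>0$, and let $\sigma$ be small in terms of $\gamma$. For each fixed $y\ge1$ and all large $k$ and $w$, the uncapped process satisfies $\EE\,y^{|B_t|-1}\le2$ for all $t\le e^{(I-\gamma)L}$.
\end{lemma}

\begin{proof}
Let $\nu_t$ be the birth-death chain on $\{0,\dots,k-1\}$ with birth rates $(k-1-n)p_n$ and death rates $n(1-p_{n-1})/2$. Call its generator $\mathcal A$. It is reversible for $W$. Put
\[
g_t(n)=\frac{\PP_n(\nu_t=0)}{\PP_0(\nu_t=0)}.
\]
Birth-death chains are stochastically monotone, so $g_t(n)$ is nonincreasing in $n$. By the backward equation, the denominator is then nonincreasing in $t$. Hence $\partial_tg_t\ge\mathcal Ag_t$.

Let $\Gamma_t(B)=\prod_{x\in B}g_t(n_x)$. Since $g_t(0)=1$, adding or removing a leaf changes only the factor of its parent. In the hull process, $x$ gains children at the same rate as in $\mathcal A$. It loses them at a rate that is no larger, because only leaves can go, and a loss can only increase $\Gamma_t$. The generator $\mathcal L$ of the hull process therefore satisfies $\mathcal L\Gamma_t\le\partial_t\Gamma_t$. Thus $(\Gamma_{t-u}(B_u))_{u\le t}$ is a bounded supermartingale. As $\Gamma_0$ is the indicator of the trivial state, $\PP_B(B_t=\{v\})\le\Gamma_t(B)$. By \eqref{rev},
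\begin{equation}\label{prod}
\PP(B_t=B)\le\prod_{x\in B}\omega(n_x)g_t(n_x).
\end{equation}

Put $W_t(n)=W(n)g_t(n)=\PP_0(\nu_t=n)/\PP_0(\nu_t=0)$. For $n\le n_*$ we use $W_t(n)\le W(n)$. Counting jumps from $n_*$ to $n_*+1$ gives
\[
\PP_0(\nu_t>n_*)\le tkW(n_*)\le e^{-\gamma L/2}.
\]
Together with \eqref{W}, this gives $\PP_0(\nu_t=0)\ge1/2$. Therefore
\[
\sum_{n\ge1}W_t(n)(2y)^n\le o(1)+2(2y)^ke^{-\gamma L/2}\le1 .
\]
Apply the recursion \eqref{rec} with $W_t$ in place of $W$ and with all $n\le k-1$. By \eqref{prod}, it gives $\EE\,y^{|B_t|-1}\le2$.
\end{proof}

\subsection{Building and removing a star}

\begin{lemma}\label{force}
Let $Z$ be a set of at least $(1-\varepsilon)k$ children of $x$, with no cooperator strictly below $Z$. Let $n$ be the number of cooperators in $Z$. Each outcome below is forced at the end of the next half unit of time by an event that involves only the clocks of $x$, of $Z$ and of the children of $Z$. It is forced whatever the other neighbors of $x$ do, and no cooperator appears strictly below $Z$.
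\begin{enumerate}
\item[(a)] Suppose that $x$ cooperates and $e^{wh}=k$. Then $x$ and all of $Z$ cooperate with probability at least $\exp\{-L\int_{n/k}^1(h-\pi)_+\,du-o(L)\}$.
\item[(b)] All of $Z$ defect with probability at least $\exp\{-L\int_0^{n/k}(\pi-h)_+\,du-K\varepsilon L\}$. If $x$ defects, the probability is at least $e^{-o(L)}$.
\item[(c)] All of $Z$ defect with probability at least $e^{-(J'+K\varepsilon)L}$, where $J'=\min\{J,\delta R/L\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Require that no child of a vertex of $Z$ has a ring with $U<1/k$. This has probability at least $e^{-k}$. By \eqref{leaf}, it keeps cooperators from appearing below $Z$. In each of at most three subintervals, we let certain vertices of $Z\cup\{x\}$ ring exactly once and the others not at all. This costs a factor $e^{-O(k)}$, and so does making the rings in $Z$ firm.

(a) Each defector of $Z$ rings, with $U<p(i/k)$ if $Z$ contains $i$ cooperators at that moment. Use \eqref{leaf} and $p(u)\ge\frac12e^{-w(h-\pi(u))_+}$.

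(b) Each cooperator of $Z$ rings, with $U\ge p(i/k+\varepsilon)$ if $Z$ contains $i$ cooperators at that moment. Use \eqref{leaf} and $1-p(u)\ge\frac13e^{-w(\pi(u)-h)_+}$. If $x$ defects, no condition on $U$ is needed.

(c) By (b), we may assume that $x$ cooperates. Let $\theta$ be either $\min\{\pi^{-1}(\alpha),1\}$ or $1$. First proceed as in (b) until $Z$ contains at most $(\theta-2\varepsilon)k$ cooperators. This has probability at least
\[
\exp\Big\{-L\int_\theta^1(\pi-h)_+\,du-K\varepsilon L\Big\}.
\]
The integral is $J$ for the first choice of $\theta$ and $0$ for the second. Next let $x$ ring, revise and defect. It revises with probability at least $1/2$ for the first choice, since $\Pi_x\le\alpha$, and at least $e^{-\delta R}/2$ for the second. It has a defecting neighbor in $Z$, so $1-F_x\ge e^{-wT}/k$. Finally, give a firm ring to each remaining cooperator of $Z$.
\end{proof}

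\section{Appendix B: Extinction}

We prove parts (ii) and (iii) of Conclusion \ref{main}. For (ii), take $h=\bar h$. Then $e^{wh}\le k$, and $J<I$ because $h>H(\alpha)$. For (iii), take $h=0$ and $\delta_0=I(0)/(2R)$. In both cases $J'\le I-2\gamma$ for a fixed $\gamma>0$. Put $t_0=e^{(I-\gamma)L}$. Choose $\varepsilon$ small in terms of $\gamma$, and give all hull processes the slack $2\varepsilon$.

Root the tree at an edge $oo'$, each end being the parent of the other. Let $d(x)$ be the distance from $x$ to $\{o,o'\}$. Let $A_t$ be the smallest subtree containing $o$, $o'$ and $\eta_t$. Define
\[
\Psi_t=\sum_{x\in A_t}\lambda^{d(x)},\qquad \lambda=8+8/\varepsilon .
\]
We show that, from every finite configuration,
\begin{equation}\label{contract}
\EE\,\Psi_{t_0}\le\tfrac12\Psi_0+\lambda .
\end{equation}

Let $\mathcal N$ consist of $o$, $o'$ and the vertices with a child in $A_0$. For $v\in\mathcal N$, let $Z(v)$ be the set of its children outside $\mathcal N$. At time $0$ there is no cooperator strictly below $Z(v)$. Let $\psi_v$ be the sum of $\lambda^{d(x)-d(v)}$ over the vertices $x\in A_{t_0}$ in the subtrees rooted in $Z(v)$. Then
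\[
\Psi_{t_0}\le\sum_{v\in\mathcal N}\lambda^{d(v)}(1+\psi_v).
\]

A rooted tree $B$ has total weight at most $|B|\lambda^{|B|-1}\le(2\lambda)^{|B|-1}$ relative to its root. Start an uncapped hull process at each vertex of $Z(v)$. Lemma \ref{dom} and Lemma \ref{moment} with $y=4\lambda^2$ give
\begin{equation}\label{second}
\EE\,\psi_v^2\le2k^2\lambda^2 .
\end{equation}

\emph{Case 1: $|Z(v)|<(1-\varepsilon)k$.} Then $v$ has $m_v\ge\varepsilon k/2$ children in $\mathcal N$. So $\EE\psi_v\le2k\lambda\le4\lambda m_v/\varepsilon$.

\emph{Case 2: $|Z(v)|\ge(1-\varepsilon)k$.} Let $\tau$ be the first time at which the subtrees rooted in $Z(v)$ contain no cooperator. Apply Lemma \ref{wait} to the capped hull processes rooted in $Z(v)$, with $\rho$ given by Lemma \ref{force}(c). This yields $\PP(\tau>t_0)\le e^{-\gamma L/2}$. By \eqref{second} and the Cauchy--Schwarz inequality, $\EE[\psi_v;\tau>t_0]\le1$. If $\tau\le t_0$, start at time $\tau$ a hull process with root $v$ and open children $Z(v)$. Lemmas \ref{dom} and \ref{moment} give $\EE[\psi_v;\tau\le t_0]\le2$. So $\EE\psi_v\le3$.

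We have $\sum_{v\in\mathcal N}m_v\lambda^{d(v)+1}\le\sum_{v\in\mathcal N}\lambda^{d(v)}$. Also, each vertex of $\mathcal N\setminus\{o,o'\}$ has a child in $A_0$. Hence
\[
\EE\,\Psi_{t_0}\le\Big(4+\frac4\varepsilon\Big)\sum_{v\in\mathcal N}\lambda^{d(v)}\le\frac\lambda2\Big(2+\frac{\Psi_0}{\lambda}\Big),
\]
which is \eqref{contract}.

It follows that $\EE\Psi_{jt_0}$ is bounded in $j$. By Fatou's lemma, $\liminf_j\Psi_{jt_0}<\infty$ almost surely. So the chain $(\eta_{jt_0})_j$ visits some finite configuration infinitely often. From any finite configuration, the cooperators can defect one at a time, deepest first, with positive probability. Every nonempty finite configuration is therefore transient, and cooperation dies out. \qed

\section{Appendix C: Survival}

We prove part (i) of Conclusion \ref{main}. Take $h=(\log k)/w\le H(\alpha)-\vartheta$. Then $\alpha<R$, and $J-I$ is bounded below by a positive constant. Choose $\varepsilon$ small, and then $\sigma$ small in terms of $\varepsilon$. Put
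\[
t_1=e^{IL/2},\qquad t_2=\lceil e^{(I+\sigma)L}\rceil .
\]

A cooperator $v$ is a \emph{leader} if it has a set $Z$ of at least $(1-\varepsilon)k$ cooperating children with no cooperator strictly below $Z$. A leader with such a set starts a \emph{trial}. The \emph{branches} of the trial are the subtrees rooted in $Z$. When a branch first contains a leader, we count a \emph{birth} and \emph{retire} the branch. The trial ends at the second birth, or earlier if $v$ revises.

The neighbors of $v$ outside $Z$, together with the root of a retired branch, form the \emph{environment}. The rest of the tree affects the trial only through the number of cooperators in the environment. We allow this number to be any process adapted to a filtration for which the marked clocks are Poisson.

\subsection{One trial}

\begin{lemma}\label{trial}
There is $\delta_1$ such that, for $\delta\ge\delta_1L$ and in any environment, a trial has two births by time $t_2$ with probability at least $3/4$.
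\end{lemma}

\begin{proof}
For each $z\in Z$, run a capped hull process $\hat B^z$ with root $z$ and slack $\sigma$ for all time. These processes are independent of each other and of the clocks of $Z\cup\{v\}$. Let $A^z$ be the smallest subtree containing $z$ and the cooperators of its branch.

\medskip\noindent\emph{Step 1: restoring the comparison after an alarm.}
An alarm of $\hat B^z$ in an unretired branch starts a \emph{repair}, unless one is already in progress there. The repair ends when $A^z$ is trivial or the branch contains a leader. By Lemma \ref{dom}, $A^z\subset\hat B^z$ whenever the branch is neither retired nor under repair. We claim that, with probability $1-o(1)$, no repair that starts before $t_2$ lasts longer than $t_1$.

By Lemma \ref{capped}(b), the expected number of alarms before $t_2$ in all branches is at most $e^{K\sigma L}$. The expected number of those with $|\hat B^z|>n_*+\varepsilon k/4$ is at most $e^{(K\sigma-s\varepsilon/28)L}=o(1)$.

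Consider a repair started by an alarm at a vertex $x$, with $|\hat B^z|\le n_*+\varepsilon k/4$. Let $Q$ be $\hat B^z$ without the children of $x$ that are leaves. At most $\varepsilon k/4$ vertices of $\hat B^z$ are not children of $x$, and each child of $x$ in $Q$ is the parent of one of them. So $|Q|\le\varepsilon k/2$. Let $Z'$ be the set of children of $x$ outside $Q$. Then $|Z'|\ge(1-\varepsilon)k$, and $A^z\subset Q\cup Z'$ just after the alarm.

Start new capped hull processes of slack $2\varepsilon$. One is rooted at each vertex of $Z'$. One is rooted at each vertex of $Q\setminus\{x\}$, with its children outside $Q$ open. When all of these are trivial and none has had an alarm, $A^z\subset Q\cup Z'$ again. At such a time there are two cases.
\begin{itemize}
\item If $x$ cooperates and $Z'$ contains at least $u_hk$ cooperators, Lemma \ref{force}(a) makes $x$ a leader with probability at least $e^{-o(L)}$.
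\item Otherwise, Lemma \ref{force}(b) makes all of $Z'$ defect in half a unit of time, with probability at least $e^{-K\varepsilon L}$. Require that $Q\setminus\{x\}$ does not ring in this half unit. In the next half unit, require that $Z'$ does not ring, and that the vertices of $Q\setminus\{z\}$ ring once each, deepest first, with firm rings and $U\ge1/k$. Throughout, forbid rings with $U<1/k$ at those children of $Q\setminus\{x\}$ that lie outside $Q$. Since $\pi(\varepsilon)<0$, Eq.~\eqref{leaf} shows that $A^z$ ends up trivial. The added requirements have probability at least $e^{-O(k)}/|Q|!\ge e^{-O(k)}k^{-\varepsilon k}\ge e^{-K\varepsilon L}$, because $\log k=wh$.
\end{itemize}
By Lemma \ref{wait} with $\rho=e^{-K\varepsilon L}$, the repair lasts longer than $t_1$ with conditional probability at most $e^{-IL/3}$. Since $e^{K\sigma L-IL/3}=o(1)$, the claim follows.

Call a branch \emph{bad at time $t$} if $|\hat B^z_t|>\varepsilon k$ or if $\hat B^z$ had an alarm in $[t-t_1,t]$. On the event of the claim, a branch that is neither bad nor retired satisfies $A^z\subset\hat B^z$, and hence $|A^z|\le\varepsilon k$.

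\medskip\noindent\emph{Step 2: the leader does not revise.}
Put $\ell=L^2$. By Lemma \ref{capped}, a given branch is bad at some time in a given interval of length $\ell+1$ with probability at most $e^{-\gamma L}$, for some fixed $\gamma>0$. By independence, more than $\varepsilon k$ branches have this property with probability at most $2^ke^{-\gamma\varepsilon kL}$. Take a union bound over integer starting points. With probability $1-o(1)$, at most $\varepsilon k$ branches are ever bad during any one interval of length $\ell$ that starts before $t_2$. Condition on clocks strictly below $Z$ for which this holds.

Define $q(n)\in(0,1)$ by
\[
\frac{q(n)}{1-q(n)}=\exp\Big\{w\Big(\pi\Big(\frac{n-1}{k}\Big)-h-\varepsilon T\Big)\Big\}.
\]
If $|A^z|\le\varepsilon k$, then $z$ and its children have payoffs at most $\varepsilon T<\alpha$. If also $v$ cooperates and has at least $n-1$ cooperating neighbors, then $F_z\ge q(n)$. Let $n_0$ be the least integer with
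\[
\pi\big((n_0-1)/k\big)\ge\max\{\alpha,h\}+2\varepsilon T.
\]
For small $\varepsilon$ we have $n_0<(1-5\varepsilon)k$.

We define a set $Y\subset Z$ that evolves in rounds, starting from $Y=Z$. Each round begins with $|Y|\ge(1-3\varepsilon)k$. Let $Z^+$ be the set of $z\in Z$ whose branch is not bad at any time in the next $\ell$ units. Then $M:=|Z^+|\ge(1-2\varepsilon)k$. Replace $Y$ by $Y\cap Z^+$, which has size $a\ge(1-4\varepsilon)k$.

Write $n=|Y|$. During the round, a vertex of $Z^+\setminus Y$ joins $Y$ at a firm ring with $U<q(n)$. A vertex of $Y$ leaves it at a ring with $U\ge q(n)$. The round ends at the first time, at least one unit after its start, when $n\ge(1-3\varepsilon)k$. It \emph{fails} if $n$ reaches $n_0$ or if it lasts longer than $\ell$.

Within a round, $n$ is a birth-death chain with rates $(M-n)q(n)/2$ and $n(1-q(n))$. Its reversible weights $m(n)$ satisfy
\[
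\frac{m(n_0+1)}{m(a)}\le4^k\prod_{i=n_0+1}^{a-1}\frac{1-q(i)}{q(i)}\le e^{-(J-K\varepsilon)L}.
\]
By reversibility, this ratio bounds the probability of being at $n_0+1$ at any given time. So $n_0$ is reached within time $\ell$ with probability at most $\ell k\,e^{-(J-K\varepsilon)L}$.

For $n_0<n<(1-3\varepsilon)k$, the birth rate is at least $\varepsilon k/4$ and the death rate is at most $ke^{-\varepsilon Tw}$. In this range the drift of $e^{-n}$ is at most $-e^{-n}$. So the chain stays in the range from time $1$ to time $\ell$ with probability at most $e^{k+1-\ell}$.

At most $t_2$ rounds start before $t_2$, and $J-K\varepsilon>I+2\sigma$. Hence, with probability $1-o(1)$, none of them fails.

Suppose that this event and that of Step 1 hold. By induction over the rings, as long as the trial runs and $t\le t_2$, every vertex of $Y$ cooperates, except possibly the root of the one retired branch. Thus $\Pi_v\ge\alpha+2\varepsilon T$, and $v$ can revise only at a ring with $U'<e^{-2\varepsilon T\delta}$. Such a ring occurs before $t_2$ with probability at most $t_2e^{-2\varepsilon T\delta}$. This is $o(1)$ when $\delta\ge\delta_1L$ and $\delta_1$ is large.

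\medskip\noindent\emph{Step 3: births occur.}
Fix $z\in Z$. Call an integer time $t<t_2$ \emph{free} if $\hat B^z_t$ is trivial and $\hat B^z$ had no alarm in $[t-t_1,t]$. By Lemma \ref{capped} and Markov's inequality, there are at least $t_2/2$ free times with probability $1-o(1)$. On the event of Step 1, $A^z$ is trivial at each free time when the trial is running and the branch is unretired.

Make an attempt at each integer time when the trial is running, the branch is unretired and $A^z$ is trivial. In the first half unit, require that $v$ and the children of $z$ do not ring. If $z$ cooperates, require that it does not ring. Otherwise, require that it has exactly one ring, firm and with $U<p(0)$. These requirements have probability at least $e^{-o(L)}$, and $z$ then cooperates. In the second half unit, Lemma \ref{force}(a) with $n=0$ makes $z$ a leader with probability at least $e^{-IL-o(L)}$.

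So $t_2/2$ attempts all fail with probability at most $(1-e^{-(I+\sigma/2)L})^{t_2/2}=o(1)$. Apply this to two different branches. With probability $1-o(1)$, the trial has ended by time $t_2$. By Step 2, it has ended with a second birth.
\end{proof}

\subsection{The branching of trials}

At each birth, choose a leader in the retired branch by a fixed rule and start a new trial there. Trials that run at the same time use disjoint sets of clocks. They are not independent, since each can influence the environment of another. We handle this by the usual dynamic programming argument for the worst environment.

The state $\zeta$ of a running trial is its set of unretired branches together with the configuration on them. Only finitely many clocks can change $\zeta$ or end the trial: those of $v$, of the sets $A^z$ and of their children. Let $P_a(\zeta,\cdot)$ be the law of the state after the next ring of one of these clocks, when the environment contains $a$ cooperators. Let $\beta(\zeta,\zeta')\in\{0,1\}$ indicate a birth. Consider the equation
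\begin{equation}\label{value}
\varphi(\zeta)=\max_a\sum_{\zeta'}P_a(\zeta,\zeta')\,2^{-\beta(\zeta,\zeta')}\varphi(\zeta'),
\end{equation}
with $\varphi=1$ for an ended trial. Iterating the right side from the constant function $1$ gives a decreasing sequence. The sums and the maximum are finite, so the limit $\varphi$ solves \eqref{value} and takes values in $[0,1]$.

Let the environment always choose a maximizing $a$. Then $2^{-(\text{births by time }t)}\varphi(\zeta_t)$ is a bounded martingale. By Lemma \ref{trial}, every initial state of a trial satisfies
\[
\varphi(\zeta_0)\le\tfrac34\cdot\tfrac14+\tfrac14<\tfrac12 .
\]

Now take any environment for the first trial. Let $\Phi_t$ be the product of $\varphi$ over all trials running at time $t$. A ring changes the state of at most one running trial, and a birth adds a factor less than $1/2$. By \eqref{value}, $\Phi_t$ is a bounded supermartingale. It equals $1$ when no trial is running. Therefore
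\begin{equation}\label{half}
\PP(\text{some trial is running at every time})\ge\tfrac12 .
\end{equation}
The leader of a running trial is a cooperator. The center of a full star is a leader, and a single cooperator becomes a leader with positive probability by Lemma \ref{force}(a). This proves part (i). \qed

\medskip
We record one more consequence. Let $X_u$ be the number of trials running at time $u$. Let $f(t)$ be the infimum of $\EE X_u$ over $u\ge t$, over initial leaders and over environments. By \eqref{half}, $f(0)\ge1/2$. By Lemma \ref{trial}, the first trial has on average at least $3/2$ births by time $t_2$. Conditioning at each birth gives $f(t+t_2)\ge\frac32f(t)$. Hence
\begin{equation}\label{growth}
f(t)\longrightarrow\infty\qquad\text{as }t\to\infty .
\end{equation}

\section{Appendix D: Random regular graphs}

Here $k$, $w$ and $\delta$ are fixed, and constants may depend on them. A vertex at distance at least $j$ from $\eta_0$ can cooperate by time $t$ only if clocks ring in order along a path of $j$ vertices that ends at it. Hence
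\begin{equation}\label{speed}
\PP(\text{this vertex cooperates at some time before }t)\le(kt)^j/j!\,.
\end{equation}
The ball of any fixed radius around a random vertex of $G_N$ is a tree with probability tending to one. By \eqref{speed}, $\PP(\eta_t\ne\emptyset)$ therefore converges to its value on the tree, for each fixed $t$. This proves Conclusion \ref{finite} in cases (ii) and (iii).

Now assume case (i). Suppose that a cooperator $x$ is attached to $k-8$ infinite branches that contain only defectors. We may assume $\varepsilon k\ge8$. By Lemma \ref{force}(a), $x$ becomes a leader with probability bounded below. The leaders of running trials are distinct cooperators. So by \eqref{growth} we can fix $t$ such that, in any environment, these branches contain on average at least $12$ cooperators at time $t$.

We use the following property of random regular graphs (see \cite[Theorem 4.16]{HLW}, where it is stated as edge expansion). For every $\xi>0$ there is $\gamma>0$ such that, with probability tending to one, every set of $m\le\gamma N$ vertices spans at most $(1+\xi)m$ edges.

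\begin{lemma}\label{double}
There are $\gamma_1,\gamma_2>0$ such that, with probability tending to one, $G_N$ has the following property. From every configuration with $1\le|\eta_0|=n\le\gamma_1N$,
\[
\PP(|\eta_t|<2n)\le e^{-\gamma_2n}.
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be a large integer, and let $V$ be the set of vertices within distance $\Delta$ of $\eta_0$. Then $|V|\le k^{\Delta+1}n$. Take $\xi=k^{-\Delta-1}$ and $\gamma_1$ small, so that $V$ spans at most $|V|+n$ edges. A breadth-first forest of $V$ rooted in $\eta_0$ has $|V|-n$ edges. So at most $2n$ edges within $V$ lie outside the forest.

Call an edge at $x\in\eta_0$ \emph{spoiled} if it lies outside the forest, or if the subtree of the forest behind it contains an end of one of those edges. Each end spoils at most one edge at one root, so there are at most $4n$ spoiled edges, counted with their roots. At least $n/2$ roots therefore have at most $8$ spoiled edges. For each such $x$, choose $k-8$ unspoiled edges. The subtrees behind them are complete down to depth $\Delta$, contain only defectors, and are disjoint. Let $Y_x\le k^{\Delta+1}$ be the number of cooperators in them at time $t$.

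The process on these subtrees can be coupled with a process on infinite branches. The two agree until a cooperator appears at a vertex that is within distance $\Delta+1$ of $x$ and at distance at least $\Delta-2$ from $\eta_0$. By \eqref{speed}, this happens before $t$ with probability at most $k^{\Delta+2}(kt)^{\Delta-2}/(\Delta-2)!$, which tends to zero as $\Delta\to\infty$. The count on the infinite branches is dominated by a Yule process, so its second moment is bounded independently of $\Delta$. Hence we can fix $\Delta$ such that $\EE Y_x\ge11$.

An update depends only on the strategies within distance two. Let $E_x$ be the event that there is a sequence of rings at increasing times before $t$, at distinct vertices with consecutive distances at most two, leading from distance more than $\Delta'$ from $x$ to distance at most $\Delta$ from $x$. Put $Y_x'=Y_x\mathbf 1_{E_x^c}$. This variable depends only on the clocks within distance $\Delta'+2$ of $x$. Path counting as in \eqref{speed} shows that $\PP(E_x)\to0$ as $\Delta'\to\infty$. So we can fix $\Delta'$ with $\EE Y'_x\ge10$.

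The sum of the $Y'_x$ is at most $|\eta_t|$ and has mean at least $5n$. Its terms are bounded, and they have a dependency graph of bounded degree. Janson's inequality \cite[Theorem 2.1]{Jan} states that a sum of at most $n$ variables in $[0,M]$, with a dependency graph of degree at most $d$, falls $u$ below its mean with probability at most $\exp\{-2u^2/((d+1)nM^2)\}$. Taking $u=3n$ proves the lemma.
\end{proof}

Start from one cooperator and apply Lemma \ref{double} repeatedly. With probability at least $\prod_{i\ge0}(1-e^{-\gamma_22^i})>0$, the number of cooperators exceeds $\gamma_1N$ by time $t(1+\log_2N)$.

Put $\chi=e^{-t}/2$. Suppose that there are $n\ge\chi\gamma_1N$ cooperators at a multiple of $t$. Except with probability exponentially small in $N$, at least $\chi n$ of them have no ring in the next $t$ units of time. If $n\le\gamma_1N$, then by Lemma \ref{double} their number also doubles, with the same kind of exception. In both cases there are at least $\chi\gamma_1N$ cooperators at the next multiple of $t$, and at least $\chi^2\gamma_1N$ in between. A union bound over $\lceil e^{\gamma N}/t\rceil$ periods, with $\gamma$ small, completes the proof of Conclusion \ref{finite}. \qed

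\end{document}
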